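# The price of recursion in nonnegative matrix underapproximation: exponential and half-exponential bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix underapproximation (NMU) and sparse NMU extract rank-one factors one at a time and stop when the error is small enough. We determine the worst-case price of this flexibility among all schemes that keep their earlier factors and a nonnegative residual, greedy or not. Fix two relative error tolerances, allow a sufficiently small additive slack, and compare the number of steps needed for each tolerance with the smallest rank that achieves it alone. For nonnegative matrices, the best possible overhead is exponential. For binary matrices it is half-exponential: it is the compositional square root of the exponential. For binary matrices and $L$ rapidly decreasing tolerances, it is the iterate of order $1-1/L$ of the exponential. In each case, our upper and lower bounds give the same order of iteration.

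*Keywords:* Nonnegative matrix factorization, Underapproximation, Nonnegative rank, Hyperspectral images, Lower bounds

## 1. Introduction

Under the linear mixing model, a hyperspectral image with $m$ pixels, $n$ bands and $r$ materials is a product $M=WH$ of an abundance matrix $W\in\mathbb R_+^{m\times r}$ and a matrix of signatures $H\in\mathbb R_+^{r\times n}$. Nonnegative matrix factorization looks for such a product with $r$ fixed in advance. Gillis and Glineur [9] proposed instead to subtract nonnegative rank-one matrices $uv^T\le M$ successively. Gillis and Plemmons [10] added a sparsity penalty, so that each step solves

$$\min_{u,v\ge0}\ \|M-uv^T\|_F^2+\mu\|u\|_0\quad\text{such that}\quad uv^T\le M. \tag{1.1}$$

They proved that, when every pixel is pure and the signatures are linearly independent, suitable values of $\mu$ recover the materials in $r$ steps [10, Theorem 1]. They attribute the higher error of NMU to greediness, and suggest further penalty terms; see also [5].

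We ask how far better penalties, better parameters, or even unlimited look-ahead could go. The attraction of a recursive method is that one run serves several stopping tolerances. For principal component analysis this costs nothing. For metric $k$-medians it costs only a constant factor in the number of centers [6].

We show that NMU is very different. There are images with $r$ materials for which one factor gives an error of 1%, and $r$ factors give error zero. Yet any recursion that reduces the error by even 1% in its first $r^{1/3}$ steps keeps an error above a fixed constant for $\exp(r^{1/12})$ steps (Theorem 2). Our main result (Theorem 1) determines the order of growth of this obstruction, for nonnegative and for binary matrices.

To our knowledge, no such bounds for arbitrary recursions were known. The closest work concerns the nonnegative rank of a prescribed matrix. Hrubeš [13] studies that of $M-\epsilon J$, with $J$ the all-ones matrix, and Braun et al. [4] treat shifts of the unique disjointness matrix. Here the recursion chooses what to subtract, and only has to approximate the residual. Göös, Kiefer and Yuan [11] show that tightening an entrywise tolerance can increase the approximate nonnegative rank superpolynomially. Our bounds measure a different loss, since each tolerance is compared with its own optimal rank.

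Section 2 formalizes the question. Section 3 states the answer and proves the upper bounds. Section 4 constructs random families of pixels and bands, from which Section 5 derives the lower bounds.

**Notation.** Matrix inequalities are entrywise, and $\circ$ is the entrywise product. A *factor* is a matrix $uv^T$ with $u,v\ge0$, possibly zero. The least number of factors summing to $A$ is $\operatorname{rank}_+(A)$. It is submultiplicative under $\circ$, and is at most the number of distinct nonzero rows of $A$ up to scaling. The average entry of $A$ is $\langle A\rangle$, and products inside these brackets are entrywise. We write $[d]=\{1,\dots,d\}$.

## 2. Measuring the price of recursion

Let $M\ge0$ be nonzero, and put $\operatorname{err}(A)=\|M-A\|_F/\|M\|_F$. The optimal rank for a tolerance $\epsilon$ is

$$r(\epsilon)=\min\{\operatorname{rank}_+(A):\ 0\le A\le M,\ \operatorname{err}(A)\le\epsilon\}.$$

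A *recursion* is a sequence $0=S_0\le S_1\le S_2\le\dots\le M$ in which each difference $S_k-S_{k-1}$ is a factor. Its stopping time is

$$t(\epsilon)=\min\{k:\operatorname{err}(S_k)\le\epsilon\}.$$

Applying (1.1) to successive residuals produces a recursion, whatever the penalty terms and parameters.

To compare $t$ with $r$, we use fractional iterates of the exponential, which also occur in circuit complexity [18]. Define the generalized logarithm [7] by $\alpha(x)=x$ on $[0,1]$ and $\alpha(x)=1+\alpha(\ln x)$ for $x>1$. It is an increasing, 1-Lipschitz bijection of $[0,\infty)$. For $s\ge0$, let

$$\exp_s(x)=\alpha^{-1}(\alpha(x)+s).$$

Thus $\exp_1(x)=e^x$ and $\exp_{1/2}(\exp_{1/2}(x))=e^x$. This scale ignores quasi-polynomial changes: for fixed $C\ge1$,

$$\alpha\big(\exp((\ln x)^C)\big)=\alpha(x)+o(1)\qquad(x\to\infty). \tag{2.1}$$

Indeed, with $y=\ln\ln\ln x$, the difference is $\alpha(\ln(y+\ln C))-\alpha(\ln y)\le(\ln C)/y$.

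**Definition 1.** Fix a class of matrices and tolerances $1>\epsilon_1>\dots>\epsilon_L\ge0$. A number $s\ge0$ is *attainable* if, for every $\eta>0$, there is a constant $C$ such that every nonzero matrix in the class has a recursion with

$$t(\epsilon_j+\eta)\le C\exp_s(r(\epsilon_j))\qquad\text{for all } j\in[L].$$

The *order* of the class is the infimum of the attainable numbers.

The recursion may depend on the whole matrix and on all the tolerances. Its computational cost is not counted.

## 3. What can any recursion achieve?

**Theorem 1.** *Let $L\ge2$ and $1>\epsilon_1>\dots>\epsilon_L\ge0$.*

*(a) The class of nonnegative matrices has order $1$.*

*(b) The class of binary matrices has order at most $1-1/L$. Equality holds if $L=2$, and also for any $L$ if*

$$\epsilon_1+16\sum_{j=1}^{L-1}\frac{\epsilon_{j+1}}{\epsilon_j}<1. \tag{3.1}$$

In (b), only $M$ is binary; the factors are real. We prove the upper bounds now, and the lower bounds in Section 5.

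### 3.1. Upper bounds

Fix $\eta>0$ and put $\nu(k)=(1+k/\eta)^k$.

**Lemma 1.** *If $0\le A\le M$ and $\operatorname{rank}_+(A)=k\ge1$, there is $0\le B\le A$ with $\operatorname{rank}_+(B)\le k$ and $\operatorname{err}(B)\le\operatorname{err}(A)+\eta$, such that the vectors $B_{i:}/\|M_{i:}\|_2$, for $M_{i:}\neq0$, take at most $\nu(k)$ values.*

*Proof.* Write $A=UV$ with $U,V\ge0$, where $V$ has $k$ rows of unit norm. Then $U_{il}\le\|M_{i:}\|_2$. Round $U_{il}$ down to a multiple of $\eta\|M_{i:}\|_2/k$. Row $i$ of the product changes by at most $\eta\|M_{i:}\|_2$ in norm. □

Let $k_j=r(\epsilon_j)$, so that $k_1\le\dots\le k_L$. Let $B_j$ be obtained by applying Lemma 1 to an optimal underapproximation for $\epsilon_j$.

*Nonnegative matrices.* Let $F_j=\max(B_1,\dots,B_j)$ entrywise, and $F_0=0$. Then $B_j\le F_j\le M$. The matrix $F_j-F_{j-1}\ge0$ has at most $\nu(k_j)^L$ distinct nonzero rows up to scaling. Extracting the factors of these differences in order gives

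$$t(\epsilon_j+\eta)\le L\,\nu(k_j)^L=\exp\big(O(k_j\ln(2k_j))\big). \tag{3.2}$$

By (2.1), every $s>1$ is attainable; the constant $C$ absorbs bounded values of $k_j$.

*Binary matrices.* Each row of $B_j$ has the form $\lambda b$, where $\lambda\in[0,1]$ and $b$ is one of at most $\nu(k_j)$ nonnegative vectors with largest entry $1$. The identity $\mathbf 1-\lambda b=(1-\lambda)\mathbf 1+\lambda(\mathbf 1-b)$ gives

$$\operatorname{rank}_+(J-B_j)\le1+\nu(k_j).$$

Split $[L]$ into consecutive groups, ending a group at $j$ when $j=L$ or $\alpha(k_{j+1})>\alpha(k_j)+1/L$. Let $j_1<j_2<\cdots$ be the ends of the groups. Put $F_0=0$ and

$$F_g=J-(J-B_{j_1})\circ\dots\circ(J-B_{j_g}).$$

Since $M$ is binary, $B_{j_g}\le F_g\le M$. Moreover, $F_g-F_{g-1}=B_{j_g}\circ(J-F_{g-1})$. Again we extract the factors of these differences in order.

Let $j$ belong to group $g$, and let $y=\exp_{1-1/L}(k_j)$. Within a group, $\alpha(k_j)$ varies by at most $1-1/L$, so $k_{j_g}\le y$. For $g'<g$ we have $\alpha(k_{j_{g'}})<\alpha(k_j)-1/L$, so $k_{j_{g'}}\le\ln y$. Hence

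$$t(\epsilon_j+\eta)\le Ly\,(1+\nu(\ln y))^L,$$

which is at most $\exp((\ln y)^2)$ for large $y$. By (2.1), every $s>1-1/L$ is attainable.

### 3.2. A reduction for two tolerances

**Lemma 2.** *In either class, if $s$ is attainable for $(\epsilon_1,\epsilon_2)$, then it is attainable for $(\epsilon,0)$, where $\epsilon\in(0,1)$ is defined by $\epsilon_1^2=\epsilon_2^2+(1-\epsilon_2^2)\epsilon^2$.*

*Proof.* Given $\eta>0$, choose $\eta'>0$ with

$$(\epsilon_1+\eta')^2<\epsilon_2^2+(1-\epsilon_2^2)(\epsilon+\eta)^2,\qquad(\epsilon_2+\eta')^2<\epsilon_2^2+(1-\epsilon_2^2)\eta^2,$$

and let $C$ be the constant for $\eta'$. Given $M$, stack $b$ copies of it and append, as a second diagonal block, an identity matrix of order $\lfloor b\|M\|_F^2\,\epsilon_2^2/(1-\epsilon_2^2)\rfloor$. Call the result $\tilde M$. The identity carries a fraction $\varphi\le\epsilon_2^2$ of $\|\tilde M\|_F^2$, and $\varphi\to\epsilon_2^2$ as $b\to\infty$. Approximating it by zero shows that $r_{\tilde M}(\epsilon_1)\le r_M(\epsilon)$ and $r_{\tilde M}(\epsilon_2)\le r_M(0)$.

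Take the recursion $(\tilde S_k)$ for $\tilde M$ given by Definition 1. Averaging it over the $b$ copies gives a recursion $(S_k)$ for $M$. By convexity, and by the Eckart–Young theorem on the identity block,

$$\operatorname{err}(\tilde S_k)^2\ge(1-\varphi)\operatorname{err}(S_k)^2+\varphi-k/\|\tilde M\|_F^2 .$$

The two stopping times of $(\tilde S_k)$ are at most $C\exp_s(r_M(\epsilon))$ and $C\exp_s(r_M(0))$, whatever $b$ is. For large $b$, the errors of $(S_k)$ at these times are therefore at most $\epsilon+\eta$ and $\eta$. □

## 4. Sparse random pixels and bands

Let $h$ be a large integer, and put

$$d=h^{12},\qquad p=h^{-5},\qquad\gamma=h^{-1/3}.$$

Give $\Omega=\{0,1\}^d$ the measure $\pi$ under which the coordinates are independent and equal to $1$ with probability $p$. Pairs $(x,y)$ have law $\pi\times\pi$, so $\mathbb E\,x^Ty=h^2$. For $K\subseteq[d]$, write $x_K=\prod_{i\in K}x_i$ and $z_K(x)=\prod_{i\in K}(x_i-p)$.

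For $\tau\in[1/2,2]$, define

$$\kappa_\tau(x,y)=\prod_{i=1}^d\Big(1+(\tau-1)\frac{(x_i-p)(y_i-p)}{(1-p)^2}\Big)=\sum_{K}\Big(\frac{\tau-1}{(1-p)^2}\Big)^{|K|}z_K(x)z_K(y). \tag{4.1}$$

The $i$th term of the product equals $\tau$ if $x_i=y_i=1$, and is at least $1-2p$ otherwise. It has mean $1$. Hence $\kappa_\tau>0$, $\mathbb E\kappa_\tau=1$ and $\mathbb E[\kappa_\tau\,x^Ty]=\tau h^2$. As an operator on $L^2(\pi)$, the kernel has the orthogonal eigenfunctions $z_K$, with eigenvalues $\rho^{|K|}$, where $\rho=(\tau-1)p/(1-p)$.

We shall compare the mass of a factor under different weights $\kappa_\tau$. This follows the corruption method for set disjointness [19, 4].

### 4.1. Reweighting a rectangle

Call $Q\subseteq\Omega$ a *cell* with *core* $I\subseteq[d]$ if $x_I=1$ on $Q$ and

$$|I|\le3h,\qquad\pi(Q)\ge e^{-3h}p^{|I|},\qquad\mathbb E[x_K\mid Q]\le(ep)^{|K|}\ \text{ whenever }K\cap I=\emptyset.$$

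The next lemma is the standard decomposition into spread families; compare [12, 2, 15].

**Lemma 3.** *Every $P\subseteq\Omega$ is a disjoint union of cells and a set of measure at most $e^{-3h}$.*

*Proof.* If $\pi(P)>e^{-3h}$, choose $I$ maximal under inclusion with $\mathbb E[x_I\mid P]\ge(ep)^{|I|}$. Let $Q=\{x\in P:x_I=1\}$. Then $p^{|I|}\ge\pi(Q)\ge e^{-3h}(ep)^{|I|}$, which gives the first two conditions. Maximality gives the third. Remove $Q$ and repeat. □

The following estimate is in the spirit of global hypercontractivity [14]. For our parameters it has a short direct proof.

**Lemma 4.** *For large $h$, any cells $Q,Q'$ with cores $I,I'$, and any $\tau\in[1/2,2]$, satisfy*

$$\mathbb E[\kappa_\tau\mid Q\times Q']\ge(1-\gamma)\,\tau^{|I\cap I'|}.$$

*Proof.* Let $Q_0$ consist of the points of $Q$ that vanish on $I'\setminus I$, and define $Q_0'$ symmetrically. Each keeps a fraction at least $1-3eph\ge1/2$ of its cell. On $Q_0\times Q_0'$, the terms of the product (4.1) indexed by $I\cup I'$ multiply to at least $\tau^{|I\cap I'|}(1-2p)^{6h}$. Since $\kappa_\tau>0$, it suffices to show that the product of the other terms has conditional mean $1-O(h^{-1/2})$.

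Let $f$ be the density, with respect to the product measure, of the coordinates outside $I\cup I'$ of a random point of $Q_0$. Then $f\le p^{|I|}/\pi(Q_0)\le2e^{3h}$. For $K$ disjoint from $I\cup I'$, put $c_K=\mathbb E[fz_K]$, and define $c_K'$ from $Q_0'$. By (4.1), the conditional mean in question is at least

$$1-\sum_{l\ge1}2^l\sum_{|K|=l}|c_K|\,|c'_K|. \tag{4.2}$$

Bounding $|z_K(y)|$ by $\prod_{i\in K}(y_i+p)$ and expanding, the cell condition gives

$$|c_K'|\le2(ep+p)^{|K|}\le2(4p)^{|K|}.$$

Next, let $R=\sum_{|K|=l}\operatorname{sign}(c_K)z_K$. Jensen's inequality for the density $f$ gives

$$\sum_{|K|=l}|c_K|=\mathbb E[fR]\le\big(2e^{3h}\,\mathbb ER^{2h}\big)^{1/(2h)}\le7\,\big(\mathbb ER^{2h}\big)^{1/(2h)}.$$

Write each $K$ in its $l!$ orders and expand $R^{2h}$ over sequences of $2hl$ indices. A sequence contributes zero if some index occurs exactly once. Otherwise it has $b\le hl$ distinct indices, and its expectation is at most $p^b$ in absolute value. There are at most $(2hl)^{2hl}$ patterns of equalities, and a pattern with $b$ classes is realized by at most $d^b$ sequences. Therefore

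$$\big(\mathbb ER^{2h}\big)^{1/(2h)}\le\frac{(2hl)^l(pd)^{l/2}}{l!}\le(2eh^{9/2})^l.$$

Thus (4.2) is at least $1-14\sum_{l\ge1}(16e/\sqrt h)^l=1-O(h^{-1/2})$. □

### 4.2. Passing to a sample

On the whole cube, $x^Ty$ takes extreme values. We need a sample small enough to avoid them, but large enough to retain the consequences of Lemma 4.

Let $\mathcal X,\mathcal Y$ be independent lists of $N$ independent points with law $\pi$. For $W:\Omega^2\to\mathbb R$, put

$$\operatorname{cut}(W)=\max_{f,g:\Omega\to[0,1]}\mathbb E[W(x,y)f(x)g(y)].$$

This maximum is nonnegative and is attained by indicator functions. Define $\operatorname{cut}_N(W)$ in the same way, using the uniform measures on $\mathcal X$ and $\mathcal Y$. The next lemma is a one-sided form of known cut-norm sampling bounds [1, 20].

**Lemma 5.** $\mathbb E\operatorname{cut}_N(W)\le\operatorname{cut}(W)+4\sqrt{\mathbb EW^2/N}$.

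*Proof.* Write $a_+=\max(a,0)$. We use symmetrization and contraction [16, 3] in the following form: for a bounded family of functions $w$ on $\Omega$, and independent uniform signs $\sigma_x$,

$$\mathbb E\sup_w\frac1N\sum_{x\in\mathcal X}w(x)_+\le\sup_w\mathbb E\,w_++2\,\mathbb E\sup_w\frac1N\sum_{x\in\mathcal X}\sigma_xw(x).$$

Condition on $\mathcal Y$, and take $w(x)=N^{-1}\sum_{y\in\mathcal Y}W(x,y)g(y)$ with $0\le g\le1$. The supremum on the left is $\operatorname{cut}_N(W)$. The last supremum is at most $N^{-2}\sum_y|\sum_x\sigma_xW(x,y)|$, whose overall expectation is at most $\sqrt{\mathbb EW^2/N}$.

The first term on the right equals $\max_fN^{-1}\sum_{y\in\mathcal Y}(\mathbb E_x[f(x)W(x,y)])_+$, over $f:\Omega\to[0,1]$. Apply the same argument to this expression, now sampling $\mathcal Y$. □

Put $\Phi(x,y)=x^Ty/h^2$. A factor indexed by $\mathcal X\times\mathcal Y$ is *anchored* at a coordinate $i$ if it vanishes unless $x_i=y_i=1$.

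**Proposition 1.** *Fix $\delta\in(0,1/2]$ and $\lambda>0$. Put $\tau=1+\delta/8$ and $\kappa^\pm=\kappa_{\tau^{\pm1}}$. For all large $h$ there are lists $\mathcal X,\mathcal Y$ with the following properties, where $o(1)$ refers to $h\to\infty$.*

- (P1) $|\Phi-1|\le\delta$ *on $\mathcal X\times\mathcal Y$, and* $\langle(\Phi-1)^2\rangle=o(1)$.
- (P2) $\langle\kappa^\pm\rangle=1+o(1)$ *and* $\langle\kappa^\pm\Phi\rangle=\tau^{\pm1}+o(1)$.
- (P3) *For $|I|\le h$, at most a fraction $2p^{|I|}$ of either list has $x_I=1$.*

*Moreover, every factor $X$ with entries at most $2$ satisfies:*

- (P4) $\langle\kappa^\pm X\rangle\ge\langle X\rangle-h^{-9/2}$.
- (P5) $\lambda\langle\kappa^+X\rangle+\lambda^{-1}\langle\kappa^-X\rangle\ge2(1-\gamma)\langle X\rangle-e^{-2h}$.
- (P6) $\langle\kappa^+X\rangle\ge(1-\gamma)\langle X\rangle-e^{-2h}$. *If $X$ is anchored, $1-\gamma$ can be replaced by $\tau(1-\gamma)$.*

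*Proof.* Take random lists of length $N=\lceil\exp(\delta^2h^2/8)\rceil$. We show that each property holds with probability tending to one.

By Chernoff's bound, the first part of (P1) fails with probability at most $2N^2e^{-\delta^2h^2/3}=o(1)$. The second part follows from $\mathbb E(\Phi-1)^2\le h^{-2}$ and Markov's inequality. By Chebyshev's inequality, (P3) fails with probability at most $2(d+1)^h/(Np^h)=o(1)$.

From the eigenvalues of (4.1),

$$\mathbb E(\kappa^\pm)^2\le(1+\delta^2p^2/32)^d\le e^{\delta^2h^2/32}\le N^{1/4}. \tag{4.3}$$

The variance of $\langle W\rangle$ is at most $2\,\mathbb EW^2/N$, and $\Phi\le h^{10}$ on $\Omega^2$. This proves (P2).

The operator $1-\kappa^\pm$ has norm at most $2p$, so $\operatorname{cut}(1-\kappa^\pm)\le2p$. Now consider the $d+2$ functions

$$2(1-\gamma)-\lambda\kappa^+-\lambda^{-1}\kappa^-,\qquad1-\gamma-\kappa^+,\qquad x_iy_i\big(\tau(1-\gamma)-\kappa^+\big)\quad(i\in[d]).$$

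We claim that each has $\operatorname{cut}\le4e^{-3h}$. Given a rectangle $P\times P'$, decompose both sides by Lemma 3. By Lemma 4, the mean of the function on every pair of cells is nonpositive:

- For the first function, use $\lambda\tau^k+\lambda^{-1}\tau^{-k}\ge2$, with $k=|I\cap I'|$.
- For the second, use $\tau^k\ge1$.
- For the third, we may assume $x_i=1$ on $P$ and $y_i=1$ on $P'$. Every core then contains $i$, because $ep<1$, so $k\ge1$.

The rest of the rectangle has measure at most $2e^{-3h}$, and all the functions are at most $2$. This proves the claim.

By Lemma 5 and (4.3), the expected value of $\operatorname{cut}_N$ is at most $3p$ for $1-\kappa^\pm$, and at most $5e^{-3h}$ for each of the other functions. Every factor with entries at most $2$ satisfies $\langle WX\rangle\le2\operatorname{cut}_N(W)$. Markov's inequality and a union bound give (P4)–(P6). □

## 5. Images on which every recursion is slow

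Both constructions satisfy $\langle(M-1)^2\rangle=o(1)$. By the Cauchy–Schwarz inequality, we then have, uniformly over $0\le S\le M$,

$$\langle S\rangle\ge\langle M\rangle-\operatorname{err}(S)\langle M^2\rangle^{1/2}=1-\operatorname{err}(S)-o(1). \tag{5.1}$$

### 5.1. Nonnegative images

**Theorem 2.** *For all $\epsilon,\beta\in(0,1)$ there is $c>0$ with the following property. For every large integer $h$ there is a positive matrix $M$ with $r(\epsilon)=1$ and $\operatorname{rank}_+(M)\le h^{12}$, such that every recursion with $\operatorname{err}(S_{h^4})\le1-\beta$ has*

$$\operatorname{err}(S_k)\ge c\qquad\text{for all }k\le e^h.$$

*Proof.* Put $\delta=\epsilon/2$, $\tau=1+\delta/8$ and $\theta=\beta/2$. Apply Proposition 1 with

$$\lambda=\sqrt{(\tau^{-1}-\theta)/(\tau-\theta)},$$

and let $M=\Phi$ on $\mathcal X\times\mathcal Y$. This matrix is a sum of $h^{12}$ factors. By (P1), it is positive and $0\le M-(1-\delta)J\le\epsilon M$. So $r(\epsilon)=1$.

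Suppose that $\operatorname{err}(S_{h^4})\le1-\beta$, and let $k=\lfloor e^h\rfloor$. By (5.1), $\langle S_{h^4}\rangle\ge\theta$. Scale $S_{h^4}$ down to a matrix $S$ with $\langle S\rangle=\theta$. Then $T=S_k-S$ is a sum of $k$ factors, each with entries at most $2$.

Summing (P4) over the $h^4$ factors of $S$ gives $\langle\kappa^\pm S\rangle\ge\theta-o(1)$. Since $S+T\le M$, (P2) yields

$$\langle\kappa^\pm T\rangle\le\tau^{\pm1}-\theta+o(1).$$

Summing (P5) over the factors of $T$ now gives

$$\langle T\rangle\le\sqrt{(\tau-\theta)(\tau^{-1}-\theta)}+o(1)=\sqrt{(1-\theta)^2-\theta(\tau-1)^2/\tau}+o(1).$$

Write the last square root as $1-\theta-2c$, where $c>0$ depends only on $\epsilon$ and $\beta$. Then $\langle S_k\rangle\le1-2c+o(1)$, and (5.1) gives $\operatorname{err}(S_k)\ge c$. Earlier errors are at least as large. □

Here $M=WH$, where the rows of $W$ are the vectors of $\mathcal X$. As in [10, Theorem 1], the abundances are binary. By (P3), each material occupies a vanishing fraction of the pixels. The pixels, however, are mixed.

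*Proof of Theorem 1(a).* By Section 3.1, only the lower bound remains. Discarding all but two tolerances and using Lemma 2, it suffices to treat $(\epsilon,0)$. Suppose that $s<1$ is attainable. Apply Theorem 2 with $\beta=(1-\epsilon)/2$, and take $\eta<\min(\beta,c)$.

For large $h$, the recursion of Definition 1 has $t(\epsilon+\eta)\le C\exp_s(1)\le h^4$. Hence $t(\eta)>e^h$. But $t(\eta)\le C\exp_s(h^{12})$, which is less than $e^h$ by (2.1). □

### 5.2. Binary images

We now combine $L-1$ copies of Proposition 1, at widely separated scales. The zeros of the matrix will force almost all the mass extracted early to be anchored at one of these scales. By (P6), anchored mass then obstructs further progress.

Assume (3.1). Let $h\to\infty$, and put

$$h_j=\lceil\exp_{(j-1)/L}(h)\rceil\quad(j\in[L]),\qquad q=\lceil\ln h_L\rceil,\qquad D=q^3.$$

By (2.1),

$$\alpha(h_j)=\alpha(h)+\frac{j-1}{L}+o(1),\qquad\alpha(q)=\alpha(h)-\frac1L+o(1). \tag{5.2}$$

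In particular, every fixed power of $q$ is $o(h)$. Also, $h\le h_j\le e^q$.

For $j<L$, apply Proposition 1 with $h_j$, $\delta_j=\epsilon_j/2$ and $\lambda=1$. Denote the resulting objects by $\mathcal X_j,\mathcal Y_j,\Phi_j,\kappa_j^+$, and the set of coordinates by $\mathcal D_j$. Regard $\mathcal X=\prod_j\mathcal X_j$ and $\mathcal Y=\prod_j\mathcal Y_j$ as lists of binary vectors indexed by the disjoint union $\mathcal D$ of the $\mathcal D_j$. From now on, all measures are uniform.

Let $\ell_j=\lceil\log_2(Lh_j^{12})\rceil$. There are sets $G_i\subseteq[D]$, with $|G_i|\le\ell_j$ for $i\in\mathcal D_j$, such that

$$\text{every subset of }[D]\text{ of size at most }D/2\text{ contains }G_i\text{ for fewer than }D\text{ indices }i. \tag{5.3}$$

To see this, form each $G_i$ from $\ell_j$ independent uniform draws. For a fixed subset, the containment events are independent, and their probabilities sum to at most $\sum_{j<L}h_j^{12}2^{-\ell_j}\le1$. So $D$ of them occur with probability at most $1/D!$, and $2^D/D!<1$.

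Call the elements of $[h]^D$ *addresses*. A coordinate $i$ is *active* for two addresses $a,a'$ if they differ at every position of $G_i$. The rows of $M$ are the pairs $(a,x)\in[h]^D\times\mathcal X$, and its columns are the pairs $(a',y)\in[h]^D\times\mathcal Y$. Set

$$M_{(a,x),(a',y)}=\begin{cases}0&\text{if fewer than }D\text{ coordinates are active, and }x_iy_i=0\text{ for all active }i,\\1&\text{otherwise.}\end{cases}$$

**Lemma 6.** *The proportion of zeros in $M$ is $o(1)$, and $\alpha(r(\epsilon_j))\le\alpha(h_j)+o(1)$ for all $j\in[L]$.*

*Proof.* For $j<L$, define

$$A_j=\frac1{(1+\delta_j)h_j^2}\sum_{i\in\mathcal D_j}\mathbf 1[i\text{ is active}]\,x_iy_i .$$

By (P1), $A_j\le\Phi_j/(1+\delta_j)\le1$. Also, $A_j$ vanishes at the zeros of $M$. Thus $A_j\le M$. The matrix $\mathbf 1[i\text{ is active}]$ has at most $h^{\ell_j}$ distinct rows, so

$$\operatorname{rank}_+(A_j)\le h_j^{12}h^{\ell_j}=\exp(O(\ln^2h_j)).$$

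Each $i\in\mathcal D_j$ is inactive for at most a fraction $\ell_j/h=o(1)$ of the address pairs. Hence $\Phi_j/(1+\delta_j)-A_j$, whose entries lie in $[0,1]$, has mean $o(1)$. By (P1), $A_j$ tends in mean square to the constant $1/(1+\delta_j)$. It follows that $M$ has a vanishing proportion of zeros, and that $\operatorname{err}(A_j)=\delta_j/(1+\delta_j)+o(1)\le\epsilon_j$.

For $j=L$, each of the $h^{2D}$ blocks obtained by fixing $a,a'$ has at most $2^D$ distinct rows. So $r(\epsilon_L)\le\operatorname{rank}_+(M)\le(2h^2)^D=\exp(O(\ln^4h_L))$. Apply (2.1). □

**Lemma 7.** *Every factor $X\le M$ is a sum of $\exp(O(q^2))$ factors, such that those not anchored at a coordinate of $\mathcal D$ have total mean at most $4e^{-2q}$.*

*Proof.* The support of $X$ is a rectangle $P\times P'$ of ones of $M$. Put $p=h^{-5}$. By (P3), the set $\{x\in\mathcal X:x_I=1\}$ has measure at most $2^Lp^{|I|}$ whenever $|I|\le h$.

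We first label the rows. Fix an address $a$. While the unlabeled part of $\{x:(a,x)\in P\}$ has measure greater than $e^{-2q}$, do the following:

1. Let $Q$ be this part, and let $I=\emptyset$.
2. While some $i\notin I$ has $\Pr(x_i=1\mid Q)>ep$, add $i$ to $I$ and replace $Q$ by $\{x\in Q:x_i=1\}$.
3. Give the label $I$ to the rows $(a,x)$ with $x\in Q$.

Step 2 stops before $|I|$ reaches $3q$. Otherwise we would have $e^{-2q}(ep)^{3q}\le2^Lp^{3q}$, which is false for large $q$. So there are at most $\Gamma=(|\mathcal D|+1)^{3q}=\exp(O(q^2))$ labels.

Call a label *frequent* if it occurs at a set of addresses of measure at least $e^{-2q}/\Gamma$. The rows of $P$ without a frequent label have measure at most $2e^{-2q}$. Treat the columns in the same way.

We claim that every frequent row label $I$ meets every frequent column label $I'$. Their address sets have measure at least $e^{-w}$, where $w=O(q^2)$. McDiarmid's inequality [17] states that a function on $[h]^D$ that is 1-Lipschitz for the Hamming distance has each tail, at distance $b$ from its mean, bounded by $e^{-2b^2/D}$. Apply both tails to the distance from the first address set. The two sets are then within distance $\sqrt{2wD}\le D/2$.

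Choose addresses $a,a'$ that are this close, and corresponding sets $Q,Q'$ from Step 3. By (5.3), fewer than $D$ coordinates are active. If $I\cap I'=\emptyset$, then every coordinate has $\Pr(x_iy_i=1)\le ep$ on $Q\times Q'$. Since $epD<1$, some pair in $Q\times Q'$ gives a zero of $M$. This contradiction proves the claim.

Split the rows of $P$ by frequent label, with one extra class for the others, and likewise the columns of $P'$. This splits $X$ into at most $(\Gamma+1)^2$ factors. A factor with two frequent labels is anchored at any element of their intersection. Since $X\le1$, the others have total mean at most $4e^{-2q}$. □

*Proof of Theorem 1(b).* The upper bound was proved in Section 3.1. Assume (3.1), and choose $\eta>0$ such that

$$\epsilon_1+\eta+16\sum_{j<L}\frac{\epsilon_{j+1}+\eta}{\epsilon_j}<1. \tag{5.4}$$

Suppose that some $s<1-1/L$ is attainable, and take the corresponding recursion for $M$. Lemma 6 and (2.1) give $\alpha(t(\epsilon_j+\eta))\le\alpha(h_j)+s+o(1)$. By (5.2), for large $h$,

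$$t(\epsilon_1+\eta)\le h_L\le e^q,\qquad t(\epsilon_{j+1}+\eta)\le e^{h_j}\quad(j<L).$$

Apply Lemma 7 to the first $t(\epsilon_1+\eta)$ factors. This produces $\exp(O(q^2))\le e^h$ pieces, and the unanchored ones have total mean at most $4e^{-q}$. Assign one anchor to each remaining piece, and let $\theta_j$ be the total mean of those assigned to $\mathcal D_j$. By (5.1),

$$\sum_{j<L}\theta_j\ge1-\epsilon_1-\eta-o(1). \tag{5.5}$$

Fix $j<L$, and let $S$ be the iterate at step $\lfloor e^{h_j}\rfloor$. It is a sum of at most $2e^{h_j}$ factors, including all these pieces. Average each factor over the addresses and over all components other than the $j$th. The result is a factor on $\mathcal X_j\times\mathcal Y_j$ with entries at most $1$. This averaging preserves its mean, its $\kappa_j^+$-weighted mean, and any anchor in $\mathcal D_j$.

We may therefore sum (P6), with $\tau=1+\epsilon_j/16$. Since $S\le J$, (P2) gives

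$$1+o(1)=\langle\kappa_j^+\rangle\ge\langle\kappa_j^+S\rangle\ge\langle S\rangle+\frac{\epsilon_j}{16}\theta_j-o(1).$$

By (5.1), $\langle S\rangle\ge1-\epsilon_{j+1}-\eta-o(1)$. Hence $\theta_j\le16(\epsilon_{j+1}+\eta)/\epsilon_j+o(1)$. Summing over $j$ contradicts (5.4) and (5.5).

Finally, (3.1) holds for every pair $(\epsilon,0)$ with $0<\epsilon<1$. Lemma 2 therefore gives the result for all pairs of tolerances. □

## 6. Summary and further work

The $r$-step guarantee of [10] has no polynomial analogue for general images if the same recursion must also reach a coarse tolerance efficiently. For any two fixed tolerances, the unavoidable overhead has order $1$ for nonnegative matrices and order $1/2$ for binary matrices. No choice of penalty, parameters or solver changes these orders, as long as earlier factors are kept and the residual stays nonnegative.

These are worst-case results, and the examples are very large. Some such size is necessary, since any residual can be removed in $\min(m,n)$ steps. Theorem 1 tolerates small relative violations $S_k\le(1+\eta)M$, because dividing by $1+\eta$ changes the error by at most $\eta$. It does not cover methods that refit earlier factors, or arbitrary clipping of the residual as in the heuristic Algorithm 1 of [10].

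Two questions remain. For nonnegative matrices, the overhead at rank $k$ lies between $\exp(k^{1/12})$ and the bound $\exp(O(k\ln k))$ of (3.2), and we do not know the correct power of $k$. For binary matrices with $L\ge3$, we have not determined the order when (3.1) fails.
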